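# A SHORT PROOF OF THE ANSCOMBE ERROR BOUND FOR POISSON LOW-RANK MATRIX RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bohra and Rajwade bounded the error of a nuclear norm estimator, based on the Anscombe transform, which recovers a non-negative matrix of known total intensity from Poisson counts. We give a short, self-contained proof of their theorem. The main step replaces the tail of the error matrix by an average of random rank-one matrices and compares two variances. It needs no block decomposition, restricted orthogonality inequality or polytope lemma. For the same estimator and sensing model, the proof gives smaller constants, relaxes the restricted isometry condition from $\delta_{4r}<\sqrt2-1$ to $\delta_{4r}<1/2$, and removes the lower bounds on the number of measurements and on their means.

***Index Terms*** — Low-rank matrix recovery, Poisson noise, Anscombe transform, restricted isometry property, Maurey's empirical method

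## 1. INTRODUCTION

Poisson low-rank matrix recovery asks for an estimate of a nearly low-rank matrix $M\in\mathbb R_+^{d_1\times d_2}$ from independent counts $y_i\sim\text{Poisson}([\mathcal A(M)]_i)$, $1\le i\le N$, where $\mathcal A$ is a linear sensing operator. Let $I\triangleq\|M\|_{1,1}=\sum_{j,k}|M_{jk}|>0$ be the total intensity. Using the Anscombe transform [2], with $c\triangleq3/8$, Bohra and Rajwade [1] proposed the estimator

$$\min_X\|X\|_*\quad\text{subject to}\quad\big\|\sqrt{y+c}-\sqrt{\mathcal A(X)+c}\,\big\|_2\le\varepsilon,\quad X\succeq0,\quad\|X\|_{1,1}=I.\tag{1}$$

Here $\|\cdot\|_*$ is the nuclear norm, and square roots and $\succeq$ are entrywise. Their main result [1, Theorem 3.2] bounds the error of (1) under a restricted isometry property (RIP). According to [1], its proof, given in a separate supplement which we have not consulted, combines a residual estimate from Garg et al. [3] with an adaptation of the arguments of Candès [4] and Candès and Plan [5].

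The principal task is to apply the RIP, which concerns low-rank matrices, to an error matrix of arbitrary rank. The method of [4, 5] cuts the error into blocks, sums the norms of the blocks, controls cross terms by restricted orthogonality, and then bounds the leading blocks and the remainder separately. Oymak et al. [6] simplified the matrix case by reducing it to the vector case through a singular value inequality, after which a vector proof is still required. Cai and Zhang [7] keep the head of the error and write its tail as a convex combination of sparse pieces. Their argument uses a polytope lemma proved by induction, a threshold split and a quadratic identity with tuned parameters. It reaches the sharp condition $\delta_{4r}<\sqrt3/2$, which R. Y. Zhang [8] has recently obtained for the matrix LASSO as well.

Our proof uses Maurey's empirical method [9]. Oliveira [10] and Lecué and Mendelson [11] used this method to pass from sparse vectors to arbitrary ones. The work closest to ours is that of H. Zhang [12], whose version covers matrices. These arguments sample the whole vector or matrix, which does not reach the range of $\delta_{4r}$ in [1] (see Remark 2). We sample only the tail, so that, as in [7], the head stays fixed.

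This note makes the following contributions:

1. One variance computation (Lemma 4.1) bounds the whole error at once. It accepts the most direct split of the error, obtained by truncating the true and the estimated matrix separately.
2. A direct bound on the *squared* residual shows that the true matrix is feasible with high probability, with no restriction on $N$ or on the Poisson means.
3. Together these prove [1, Theorem 3.2] with its stated constants and probability. Beyond elementary linear algebra and probability, we use only the triangle inequality for Ky Fan norms.

## 2. LINEAR SENSING OPERATOR

The sensing model is that of [1], which follows [13]. Let $Z_1,\dots,Z_N$ be $d_1\times d_2$ matrices with entries $\pm1$, and let $\mathbf 1$ be the all-ones matrix. Put

$$[\mathcal B(X)]_i=\frac{\langle Z_i,X\rangle}{\sqrt N},\qquad[\mathcal A(X)]_i=\frac{\langle Z_i+\mathbf 1,X\rangle}{2N}.$$

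The signs are drawn at random in [1]. We regard them as fixed, so the probabilities in Section 3 refer to the Poisson noise. Since $Z_i+\mathbf 1$ has entries $0$ and $2$,

$$0\le[\mathcal A(X)]_i\le I/N\quad\text{if }X\succeq0\text{ and }\|X\|_{1,1}=I,\tag{2}$$

$$\mathcal B(X)=2\sqrt N\,\mathcal A(X)\quad\text{if the entries of }X\text{ sum to zero}.\tag{3}$$

Fix an integer $r\ge1$. The restricted isometry constant $\delta\triangleq\delta_{4r}$ of $\mathcal B$ is the least $\delta\ge0$ such that

$$(1-\delta)\|X\|_F^2\le\|\mathcal B(X)\|_2^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le4r.\tag{4}$$

We write $X_r$ for a best approximation to $X$ of rank at most $r$, obtained by truncating a singular value decomposition. Thus $\|X\|_*=\|X_r\|_*+\|X-X_r\|_*$ and $\|X_r\|_*\le\sqrt r\,\|X\|_F$. The map $X\mapsto\|X_r\|_*$, which is the sum of the $r$ largest singular values, is a norm [14]. Indeed, it is the maximum of $\langle G,X\rangle$ over matrices $G$ of rank at most $r$ and operator norm at most $1$.

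## 3. THEORETICAL RESULTS

We first control the residual at the true matrix, and then state the error bound. As in [1], for $\kappa>0$ we set

$$\tau\triangleq\frac{2.55}{\kappa}+\frac1{\sqrt2},\qquad\varepsilon\triangleq\tau\sqrt N.$$

**Theorem 3.1.** *Let $y_i\sim\mathrm{Poisson}(\gamma_i)$, $1\le i\le N$, be independent, with arbitrary means $\gamma_i\ge0$. Then $R\triangleq\|\sqrt{y+c}-\sqrt{\gamma+c}\|_2$ satisfies*

$$\mathbb E[R^2]\le\frac N2,\qquad\operatorname{Var}[R^2]\le3N,\qquad\mathbb P(R>\varepsilon)\le\frac{\kappa^2}{3N}.$$

**Theorem 3.2.** *Let $M\succeq0$ have intensity $I>0$, and let $y\sim\mathrm{Poisson}(\mathcal A(M))$ have independent entries, with $\mathcal A$ as in Section 2. Suppose that $\delta=\delta_{4r}<1/2$. With probability at least $1-\kappa^2/(3N)$, problem (1) has a solution, and every solution $M^\star$ satisfies*

$$\frac{\|M-M^\star\|_F}{I}\le8D_1\sqrt N\,\tau\sqrt{\frac1I+\frac{cN}{I^2}}+\frac{D_2\,r^{-1/2}\|M-M_r\|_*}{I},\tag{5}$$

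*where*

$$D_1=\frac{\sqrt2}{1-2\delta},\qquad D_2=1+\frac{4\delta}{1-2\delta}.$$

**Remarks:**

1. *This contains the theorem of [1].* That theorem assumes $\delta<\sqrt2-1$, $N\ge29$ and $[\mathcal A(M)]_i\ge1$ for all $i$. It asserts (5) with probability at least $1-\kappa^2/N$, and with $D_1,D_2$ replaced by
$$C_1=\frac{2\sqrt{1+\delta}}{1-(1+\sqrt2)\delta},\qquad C_2=\sqrt2+\frac{4\delta}{1-(1+\sqrt2)\delta}.$$
In that range $1-2\delta\ge1-(1+\sqrt2)\delta>0$, so $D_1\le C_1$ and $D_2\le C_2$ term by term.

2. *Why only the tail is sampled.* Sampling all of an error matrix $H$ gives
$$(1-\delta)\|H\|_F^2\le\|\mathcal B(H)\|_2^2+\frac{2\delta}{4r-1}\|H\|_*^2;$$
see [12, eq. (2)]. Even when $M$ has rank $r$, combining this with the usual cone estimate $\|H\|_*\le2\sqrt r\|H\|_F$ requires $\delta<1/3$. Lemma 4.1 charges nothing for a summand of rank $2r$, and this is what covers the full range of [1].

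3. *Why the residual is squared.* The bound on $\operatorname{Var}[R]$ in [3] is a ratio, and a lower bound on the Poisson means is used to control its denominator. Since $R^2$ is a sum of independent terms, no denominator arises for it. Our fourth moment estimate is the one appearing in the numerator in [3].

4. *Scope.* The condition $\delta_{4r}<1/2$ improves on [1], but better thresholds for nuclear norm recovery are known [7]. Our aim is a simple proof. We do not treat the Poisson-Gaussian extension mentioned in [1].

## 4. PROOFS

### 4.1. Proof of Theorem 3.1

Consider one coordinate $y\sim\text{Poisson}(\gamma)$, and put $W=(\sqrt{y+c}-\sqrt{\gamma+c})^2$. For $a,b>0$, the Cauchy–Schwarz inequality gives

$$(\sqrt a-\sqrt b)^2=\frac14\Big(\int_b^a\frac{dx}{\sqrt x}\Big)^2\le\frac14(a-b)\log\frac ab.$$

Shifting the index in the Poisson series gives the Stein–Chen identity $\mathbb E[(y-\gamma)f(y)]=\gamma\,\mathbb E[f(y+1)-f(y)]$ [15]. We apply it to $f(k)=\log\frac{k+c}{\gamma+c}$ and obtain

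$$\mathbb EW\le\frac\gamma4\,\mathbb E\log\Big(1+\frac1{y+c}\Big)\le\frac12\,\mathbb E\frac{\gamma}{y+1}=\frac{1-e^{-\gamma}}2\le\frac12.$$

The second inequality holds because the logarithm equals $\log(11/3)<2$ at $y=0$, and is at most $1/y\le2/(y+1)$ for $y\ge1$.

Next, $W\le(y-\gamma)^2/(\gamma+c)$ and $\mathbb E(y-\gamma)^4=3\gamma^2+\gamma\le3(\gamma+c)^2$, so $\mathbb EW^2\le3$. Summing over the independent coordinates gives $\mathbb E[R^2]\le N/2$ and $\operatorname{Var}[R^2]\le3N$.

Finally, $\varepsilon^2-N/2\ge2.55\sqrt2\,N/\kappa\ge3N/\kappa$. By Chebyshev's inequality,

$$\mathbb P(R>\varepsilon)\le\frac{3N}{(3N/\kappa)^2}=\frac{\kappa^2}{3N}.\qquad\blacksquare$$

### 4.2. Sampling the tail

**Lemma 4.1.** *Suppose that (4) holds. If $H=L+T$ with $\operatorname{rank}L\le2r$, then*

$$(1-\delta)\|H\|_F^2\le\|\mathcal B(H)\|_2^2+\frac\delta r\|T\|_*^2.$$

*Proof.* If $T=0$, this follows from (4). Otherwise take a singular value decomposition $T=\sum_j\sigma_ju_jv_j^{\mathsf T}$ and put $t=\|T\|_*$. Let $Y_1,\dots,Y_{2r}$ be independent random matrices, each equal to $t\,u_jv_j^{\mathsf T}$ with probability $\sigma_j/t$. Each has mean $T$ and Frobenius norm $t$. Hence

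$$S=L+\frac1{2r}\sum_{k=1}^{2r}Y_k$$

has mean $H$ and rank at most $4r$.

Let $V=\mathbb E\|Y_1-T\|_F^2\le t^2$ and $V'=\mathbb E\|\mathcal B(Y_1-T)\|_2^2$. A variance is half the mean squared distance between two independent copies, and $Y_1-Y_2$ has rank at most $2$. The upper bound in (4) therefore gives

$$V'=\tfrac12\,\mathbb E\|\mathcal B(Y_1-Y_2)\|_2^2\le\tfrac{1+\delta}2\,\mathbb E\|Y_1-Y_2\|_F^2=(1+\delta)V.$$

Now apply the lower bound in (4) to $S$ and take expectations. By independence,

$$(1-\delta)\Big(\|H\|_F^2+\frac V{2r}\Big)=(1-\delta)\,\mathbb E\|S\|_F^2\le\mathbb E\|\mathcal B(S)\|_2^2=\|\mathcal B(H)\|_2^2+\frac{V'}{2r}.$$

The lemma follows, since $V'-(1-\delta)V\le2\delta V\le2\delta t^2$. $\blacksquare$

### 4.3. Proof of Theorem 3.2

By Theorem 3.1, $M$ is feasible for (1) with probability at least $1-\kappa^2/(3N)$. We work on this event. The feasible set is then non-empty and compact, so a solution exists, and every solution $M^\star$ has $\|M^\star\|_*\le\|M\|_*$. Put

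$$H=M^\star-M,\qquad h=\|H\|_F,\qquad\eta=\|\mathcal B(H)\|_2,\qquad s=r^{-1/2}\|M-M_r\|_*.$$

*Step 1: feasibility bounds $\eta$.* This is the standard tube estimate, in the Poisson form used in [1, 3]. Since both matrices are feasible, the vectors $\sqrt{\mathcal A(M^\star)+c}$ and $\sqrt{\mathcal A(M)+c}$ are within distance $2\varepsilon$ of each other. By (2), their entries are at most $\sqrt{I/N+c}$. Factoring the difference of squares in each coordinate gives $\|\mathcal A(H)\|_2\le4\varepsilon\sqrt{I/N+c}$. The entries of $H$ sum to zero, so (3) yields

$$\eta\le8\varepsilon\sqrt{I+cN}.\tag{6}$$

*Step 2: optimality bounds the tail.* Write $H=L+T$, where

$$L=(M^\star)_r-M_r,\qquad T=\big(M^\star-(M^\star)_r\big)-(M-M_r).$$

Then $\operatorname{rank}L\le2r$. The triangle inequality for the Ky Fan norm gives $\|(M^\star)_r\|_*\ge\|M_r\|_*-\|H_r\|_*\ge\|M_r\|_*-\sqrt r\,h$. Hence

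$$\begin{aligned}\|T\|_*&\le\|M^\star\|_*-\|(M^\star)_r\|_*+\sqrt r\,s\\&\le\|M\|_*-\|M_r\|_*+\sqrt r\,(h+s)=\sqrt r\,(h+2s).\end{aligned}$$

*Step 3: solve for $h$.* Lemma 4.1 now gives $(1-\delta)h^2\le\eta^2+\delta(h+2s)^2$. Taking square roots and using $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$, we get

$$\big(\sqrt{1-\delta}-\sqrt\delta\big)h\le\eta+2\sqrt\delta\,s.$$

Multiply by $\sqrt{1-\delta}+\sqrt\delta$. This factor is at most $\sqrt2$, and $2\sqrt{\delta(1-\delta)}\le1$, so

$$(1-2\delta)h\le\sqrt2\,\eta+(1+2\delta)s.$$

As $\delta<1/2$, this says $h\le D_1\eta+D_2s$. Substituting (6), with $\varepsilon=\tau\sqrt N$, and dividing by $I$ gives (5). $\blacksquare$

## 5. CONCLUSION

The error bound of Bohra and Rajwade follows from two Poisson moment estimates, the triangle inequality and one comparison of variances. Within their sensing model, the argument requires only $\delta_{4r}<1/2$ and gives smaller constants. Lemma 4.1 and Steps 2 and 3 make no use of the noise distribution. They apply to any estimate with $\|M^\star\|_*\le\|M\|_*$ for which $\|\mathcal B(M^\star-M)\|_2$ can be bounded.
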